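# FINITE TERMINATION OF A HYBRID SMOOTHING-NONSMOOTH NEWTON ALGORITHM FOR THE $P_0$-LCP IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid algorithm of Huang, Zhang and Han stops at an exact solution of a $P_0$ linear complementarity problem under a nonsingularity condition. We show that without this condition no effective criterion tells when it stops. There is one rational $P_0$-LCP, with a unique solution, for which the rational starting points that lead to termination form an undecidable set. On the same problem it is undecidable whether the underlying smoothing Newton method converges superlinearly or only linearly. Both results hold in exact arithmetic, for every fixed choice of parameters with line search constant at most $1/2$ and sufficiently small initial smoothing parameter. An elementary rounding rule restores finite termination for every $P_0$-LCP with a nonempty bounded solution set.

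*Mathematics subject classification:* 90C33, 65K10, 03D35.

*Key words:* $P_0$ linear complementarity problem, Smoothing Newton method, Finite termination, Undecidability.

## 1. Introduction

Let $M\in R^{n\times n}$ have nonnegative principal minors and let $q\in R^n$. The $P_0$-LCP asks for $w=(x,y)$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad y=Mx+q. \tag{1.1}$$

Smoothing Newton methods with a regularizing term [11, 16] converge globally when the solution set is nonempty and bounded. A nonsmooth Newton step is exact near a solution, provided its matrix is nonsingular [9]. Huang, Zhang and Han [13] combined the two. They proved that the hybrid stops after finitely many steps if, in addition, every generalized Jacobian at a solution is nonsingular.

Much work has gone into replacing this kind of condition. Fast convergence is known for monotone problems under strict complementarity [12], and finite termination of another smoothing algorithm is known for sufficient matrices [19]. Recent work treats affine box problems with nonsingular principal submatrices [17] and degenerate polyhedral projections [5]. The hybrid itself was observed to stop on a problem with several solutions [13, Example 4.1]. So it is natural to ask for a necessary and sufficient condition: *from which starting points does it stop?*

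In this paper we prove that no such condition can be checked by an algorithm. For every two-counter machine we build a $P_0$-LCP with a unique solution on which each iteration performs one step of the machine. If the machine halts, the hybrid stops, and the pure smoothing method converges superlinearly. Otherwise both run forever and converge only linearly. The input of the machine is carried by $x^0$ alone, and the behavior persists under small changes of $x^0$. We assume exact arithmetic, a line search constant $\sigma\le1/2$, and an initial smoothing parameter $\mu_0$ below a bound that depends on the machine.

The closest earlier results that we know concern other algorithms. The undamped nonsmooth Newton method can cycle for $P$-matrices [1]. Predicting the simplex method [8] or online gradient descent [4] is PSPACE-hard. The convergence set of Newton's method for a cubic can be undecidable in the real number model [3]. Here the undecidability is in Turing's sense, the problem is linear, and the iterates always converge. Coding counters by powers of $1/2$ and selecting instructions by piecewise linear gates are standard devices [2, 14, 18]. The new point is that the linearized regularization acts as a memory, and that this memory can be read and written without leaving the class $P_0$ or failing the line search.

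Section 2 recalls the algorithm. Section 3 introduces the problems we use, and Section 4 proves the main result. Section 5 gives a stopping rule that needs no nonsingularity.

We write $\|\cdot\|$ for the 2-norm, $|\cdot|$ for the maximum norm, and $e_s$ for a unit vector. A superscript $+$ marks a value after a full smoothing Newton step.

## 2. Algorithm Description

Put $F(w):=(y-Mx-q,\ \min\{x,y\})$. Its generalized Jacobian $\partial F(w)$ consists of the matrices

$$V_a=\begin{pmatrix}-M&I\\ \operatorname{diag}(a)&I-\operatorname{diag}(a)\end{pmatrix},$$

where $a_i=1$ if $x_i<y_i$, $a_i=0$ if $x_i>y_i$, and $a_i\in[0,1]$ otherwise. Fix $\tau\in[0,1]$ and define

$$\phi(\mu,x_i,y_i):=\hat x+\hat y-\sqrt{(\hat x-\hat y)^2+4\mu^2},\qquad \hat x:=x_i+\tau\mu y_i,\quad \hat y:=y_i+\mu x_i. \tag{2.1}$$

The case $\tau=1$ is the function of [11] used in [13]. The case $\tau=0$ is the Chen-Harker-Kanzow-Smale function with Tikhonov regularization. For $\mu\ge0$,

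$$|\phi(\mu,x_i,y_i)-2\min\{x_i,y_i\}|\le2\mu(1+\max\{|x_i|,|y_i|\}). \tag{2.2}$$

For $z=(\mu,w)$, let $H(z)$ consist of $\mu$, $y-Mx-q$ and the numbers $\phi(\mu,x_i,y_i)$. When $\mu>0$, the partial derivatives of $\phi$ in $x_i$ and $y_i$ are positive, so $H'(z)$ is nonsingular for a $P_0$-matrix $M$.

**Algorithm 2.1** ([13]).

*Step 0.* Take $\delta,\sigma,\eta,\eta_1,\gamma\in(0,1)$, $\mu_0>0$ and $x^0$ such that $z^0:=(\mu_0,x^0,Mx^0+q)$ satisfies $\gamma\|H(z^0)\|<1$. Write $\rho(z):=\gamma\|H(z)\|\min\{1,\|H(z)\|\}$, and set $k:=0$.

*Step 1.* Stop if $H(z^k)=0$.

*Step 2.* Pick $V_k\in\partial F(w^k)$. If it is singular, go to Step 3. Otherwise put $\hat w:=w^k-V_k^{-1}F(w^k)$, and stop if $F(\hat w)=0$. If
$$\|F(\hat w)\|\le\eta\|F(w^k)\|,\qquad \mu_0\rho(\mu_k,\hat w)\le\mu_k,\qquad \|H(\mu_k,\hat w)\|\le\eta_1\|H(z^k)\|,$$
set $z^{k+1}:=(\mu_k,\hat w)$, increase $k$ and repeat Step 2. If not, go to Step 3.

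*Step 3.* Solve $H(z^k)+H'(z^k)\Delta z=\rho(z^k)(\mu_0,0)$. Take the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\lambda\Delta z)\|\le[1-\sigma(1-\gamma\mu_0)\lambda]\|H(z^k)\|.$$
Set $z^{k+1}:=z^k+\lambda\Delta z$, increase $k$ and go to Step 1.

**Algorithm 2.2.** This is Algorithm 2.1 without Step 2, a smoothing Newton method in the framework of [16].

**Remark 2.1.** All iterates satisfy $y=Mx+q$, and we consider only such points. If $\|H(z)\|\le1$, the full step $z^+=z+\Delta z$ has $\mu^+=\gamma\mu_0\|H(z)\|^2$. If $\sigma\le1/2$, the full step is accepted whenever $\|H(z^+)\|\le\|H(z)\|/2$.

**Lemma 2.1.** *Let $\mu>0$ and $\beta:=1-\mu^+/\mu$. For any index, which we omit, put*
$$D:=x-y-\mu(x-\tau y),\qquad R:=\sqrt{D^2+4\mu^2},\qquad \alpha:=\tfrac12(1+D/R).$$
*Then*
$$(1-\alpha)\big[x^++\tau\mu(y^+-\beta y)\big]+\alpha\big[y^++\mu(x^+-\beta x)\big]=2\mu\mu^+/R. \tag{2.3}$$
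*Moreover $\alpha(1-\alpha)=\mu^2/R^2$ and $d\alpha/dD=2\mu^2/R^3$.*

*Proof.* As a function of $(\mu,\hat x,\hat y)$, (2.1) is positively homogeneous of degree one, with gradient $(-4\mu/R,\,2(1-\alpha),\,2\alpha)$. By Euler's identity, the Newton equation says that this gradient is orthogonal to the linearized new value of $(\mu,\hat x,\hat y)$. The linearized values of $\hat x$ and $\hat y$ are the two brackets in (2.3). The last two identities are direct computations. $\square$

## 3. Networks of Registers and Gates

A *network* consists of finitely many *registers* and a finite ordered list of *gates*. Register $i$ has a value $\xi_i$. Gate $g$ has an *output* $x_g$ and an *input* $p_g$, which is a fixed linear form in $\xi$ and the outputs of earlier gates. Each register $i$ has its own set $G_i$ of *attached* gates. These carry signs $\varepsilon_g=\pm1$, and both signs occur in each $G_i$.

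**Assumption 3.1.** *If $x_g=\alpha_gp_g$ with $\alpha_g\in[0,1]$ for all gates, then $|\varepsilon_gp_g-\xi_i|\le|\xi|/2$ for all $i$ and all $g\in G_i$.*

We assume this throughout the section. By forward substitution and superposition, there is $K_1\ge1$ such that the relations $x_g=\alpha_gp_g+b_g$, with $\alpha_g\in[0,1]$, imply

$$|x_g|,|p_g|\le K_1(|\xi|+|b|),\qquad |\varepsilon_gp_g-\xi_i|\le\tfrac12|\xi|+K_1|b|\quad(g\in G_i). \tag{3.1}$$

Given $\kappa\in(0,1)$, we turn the network into an LCP. There is one index for each gate, and two indices $i',i''$, called *ports*, for each register. Put $\xi_i:=(x_{i'}-x_{i''})/2$ and $f_i:=\kappa\sum_{g\in G_i}\varepsilon_gx_g$. Define $y=Mx+q$ by

$$y_g=x_g-p_g,\qquad y_{i'}=x_{i'}+x_{i''}-2+f_i,\qquad y_{i''}=x_{i'}+x_{i''}-2-f_i. \tag{3.2}$$

Let $w^*$ be the point with $x=1$ at the ports and all other coordinates zero.

**Lemma 3.1.** *$M$ is a $P_0$-matrix, and $w^*$ is the only solution of (1.1).*

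*Proof.* Let $\Lambda$ be a positive diagonal matrix and $(M+\Lambda)x=0$. The gate rows give $x_g=\alpha_gp_g$ with $\alpha_g\in(0,1)$. Multiplying the rows $i',i''$ by $x_{i'},x_{i''}$ and adding gives

$$(x_{i'}+x_{i''})^2+2f_i\xi_i+\Lambda_{i'}x_{i'}^2+\Lambda_{i''}x_{i''}^2=0.$$

If $\xi\ne0$, Assumption 3.1 gives $f_i\xi_i>0$ where $|\xi_i|$ is largest, which is impossible. So $\xi=0$, and then $x=0$. Hence $\det(M+\Lambda)$ never vanishes, and it is positive because it is so for large $\Lambda$. Letting the entries of $\Lambda$ tend to $0$ or $\infty$ shows that the principal minors of $M$ are nonnegative.

At a solution, $x_g=\max\{p_g,0\}$. If $\xi_i=|\xi|>0$, Assumption 3.1 gives $f_i>0$. Then $y_{i'}>0$, so $x_{i'}=0$ and $\xi_i\le0$, a contradiction. The case $\xi_i=-|\xi|<0$ is symmetric. Thus $\xi=0$, all outputs vanish, and complementarity forces $x_{i'}=x_{i''}=1$. $\square$

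**Lemma 3.2.** *Suppose $x>y$ at every port, and let $V\in\partial F(w)$.*

(i) *If all gates attached to some register have negative inputs, then $V$ is singular.*

(ii) *If every register has an attached gate with positive input, then $V$ is nonsingular and $w-V^{-1}F(w)=w^*$.*

*Proof.* Note that $x_g-y_g=p_g$. In (i), the rows of $V$ include the forms $\Delta y_{i'}$, $\Delta y_{i''}$ and $\Delta x_g$ for $g\in G_i$. The difference of rows $i'$ and $i''$ of the upper block is $\Delta y_{i'}-\Delta y_{i''}-2\Delta f_i$, a combination of these.

In (ii), a null vector satisfies $\Delta x_g=(1-a_g)\Delta p_g$, $\Delta f_i=0$ and $\Delta x_{i'}+\Delta x_{i''}=0$. Each $G_i$ contains a gate with $a_g=0$. Assumption 3.1, applied where $|\Delta\xi_i|$ is largest, gives $\Delta\xi=0$, so the vector is zero. Finally $F(w)=V(w-w^*)$, because $a=0$ at the ports. $\square$

Put $d:=|w-w^*|$ and $r:=\mu+d$. By (2.2),

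$$\|H(z)\|\le7\sqrt n\,r\qquad\text{if } r\le1. \tag{3.3}$$

For a gate, (2.3) reads

$$x^+=\alpha p^++\frac{2\mu\mu^+}R-\tau\mu(y^+-\beta y)-\mu\alpha J,\qquad J:=x^+-\beta x-\tau(y^+-\beta y). \tag{3.4}$$

For a port it reads

$$y^++\mu(x^+-\beta x)=\frac{2\mu\mu^+}{\alpha R}-\Big(\frac\mu{\alpha R}\Big)^2\big[x^++\tau\mu(y^+-\beta y)\big]. \tag{3.5}$$

In (3.5), $\alpha R=(R+D)/2$ is 1-Lipschitz in $D$, and it is at least $1/2$ when $r$ is small. Subtracting the two port equations of a register gives, for $0<\mu^+\le\mu$,

$$f_i^++\mu(\xi_i^+-\beta\xi_i)=O(\mu^2(1+d^+)). \tag{3.6}$$

Equation (3.6) is the source of memory. If $f_i^+$ is negligible compared with $\mu\xi_i$, the register keeps its value up to the factor $\beta$. If an attached gate has $\alpha$ near 1, the register is instead overwritten so as to make $f_i^+$ almost zero.

**Lemma 3.3.** *There is a constant $C$, depending only on the network, such that the following hold when $\kappa\le1/C$, $r\le1/C$ and $0<\mu^+\le\mu$.*

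(i) $d^+\le Cr$.

(ii) *If $r\le\kappa$ and every register has an attached gate with $D>0$, then $d^+\le C\mu$.*

(iii) $d^+\le C(\mu^++r^2/\kappa)\,r/\mu$.

*Proof.* Put $b:=\mu^++\mu(r+d^+)$ and $\pi_i:=\sum_{g\in G_i}\alpha_g$. Since $R\ge2\mu$, (3.4) gives $x_g^+=\alpha_gp_g^++O(b)$. By (3.5), $y^+=O(b)$ at the ports, so $x_{i'}^++x_{i''}^+-2=O(b)$. With (3.1) we obtain $d^+=O(|\xi^+|+b)$.

Choose $i$ with $|\xi_i^+|=|\xi^+|$. Insert (3.4) into (3.6) and use the second bound in (3.1). This yields

$$(\mu+\tfrac12\kappa\pi_i)|\xi^+|=O\Big(\kappa\pi_ib+\mu r+\kappa\sum_{g\in G_i}\frac{\mu\mu^+}{R_g}+\mu(\kappa+\mu)d^+\Big).$$

Divide by the coefficient on the left. For small $\kappa$ and $\mu$, the terms containing $d^+$ can be absorbed, and

$$d^+=O\Big(\mu^++\frac{\mu r+\kappa\sum_{g\in G_i}\mu\mu^+/R_g}{\mu+\kappa\pi_i}\Big). \tag{3.7}$$

In case (ii) we have $\pi_i\ge1/2$, and the claim follows from $R_g\ge2\mu$.

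In general $\alpha_g\ge\mu^2/R_g^2$ and $R_g=O(r)$, so $\mu\mu^+/R_g=O(\alpha_g\mu^+r/\mu)$. Hence

$$d^+=O\big(\mu^+r/\mu+\mu r/(\mu+\kappa\pi_i)\big).$$

This gives (i). It also gives (iii), since $1/\pi_i=O(r^2/\mu^2)$. $\square$

**Lemma 3.4.** *Fix $\kappa$ as in Lemma 3.3. There is a constant $C_*$ with the following property. Let $0<\nu<1$ and $\Omega(z):=C_*r^2/(\nu\mu)$. If $\Omega(z)\le1/2$ and $\mu^+=\nu\|H(z)\|^2\le\mu$, then*

$$r^+\le\Omega(z)r,\qquad \|H(z^+)\|\le\Omega(z)\|H(z)\|,\qquad \Omega(z^+)\le\Omega(z)^2.$$

*Proof.* Constants may now depend on $\kappa$. Since $r\le r^2/\mu\le1/(2C_*)$, we may assume that $r$ is small. Near its only zero, $F$ is positively homogeneous in $w-w^*$, so $d=O(\|F(w)\|)$. By (2.2) and (3.3), $r$ and $\|H(z)\|$ therefore agree up to constant factors.

Lemma 3.3(iii) now gives $r^+=O(r^3/\mu)$, and we also have $1/\mu^+=O(1/(\nu r^2))$. So $r^+/r$ and $\|H(z^+)\|/\|H(z)\|$ are $O(r^2/\mu)$, and $\Omega(z^+)=O(\Omega(z)^2/C_*)$. Take $C_*$ large. $\square$

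## 4. Finite Termination Analysis

A *two-counter machine* has states $1,\dots,m$, with $m\ge2$, and two nonnegative integer counters. State $m$ is the halting state. Any other state either increments a counter and jumps, or tests a counter and jumps according to the result, decrementing the counter if it is positive. On input $N$ the machine starts in state 1 with counters $(N,0)$. There is a machine whose set of halting inputs is undecidable [15].

Fix a machine. The *code* of state $s$ with counters $(n_1,n_2)$ is

$$\bar u:=(e_s,2^{-n_1},2^{-n_2})\in R^{m+2}.$$

For $u\in R^{m+2}$, put $u_\Sigma:=u(1)+\dots+u(m)$. A transition $\ell$ from $s$ to $s'$ has the matrix

$$L_\ell u:=\big(u(s)e_{s'},\ \lambda_1u(m+1),\ \lambda_2u(m+2)\big),$$

where $\lambda_i=\frac12$, $1$ or $2$ according as counter $i$ is incremented, unchanged or decremented. It also has a linear *guard* $\Gamma_\ell(u)$:

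- $4(2u(s)-u_\Sigma)$ for an increment;
- $4(4u(s)+4u(m+i)-7u_\Sigma)$ for the branch "counter $i$ is zero";
- $4(4u(s)-4u(m+i)-u_\Sigma)$ for the branch "counter $i$ is positive".

Let $h(u):=4(2u(m)-u_\Sigma)$. At a code, the guard of the enabled transition is at least $4$, and all other guards are at most $-4$. Also $|L_\ell\bar u|\le2$, and $h(\bar u)=\pm4$, with the plus sign exactly in the halting state. So there is $\epsilon_0\in(0,1)$ such that $|u-t\bar u|\le\epsilon_0t$ implies

$$|\Gamma_\ell(u)|-|L_\ell u|\ge\tfrac32t,\qquad |h(u)|\ge\tfrac32t, \tag{4.1}$$

and $\Gamma_\ell(u)$, $h(u)$ have the same signs as at $\bar u$.

We now build the network. A *switch* $\langle s;\zeta\rangle$, with *signal* $s$ and *control* $\zeta$, is a pair of gates with inputs $\zeta+s$ and $\zeta-s$. Its output is half the difference of their outputs. A switch with a vector signal means one switch for each component.

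Let $\theta\in(0,1)$. For each $j\in Z/3Z$ there are a *clock register* $c_j$ and a *bank* $u_j$ of $m+2$ *data registers*. Put $B_j:=c_j-\theta c_{j-1}$. The gates are the following, in this order.

1. An *alarm gate* with input $h(u_j)+B_j$. Its output is called $A_j$.
2. The *guard switches* $\langle L_\ell u_j;\ \Gamma_\ell(u_j)-B_j\rangle$. The sum of their outputs over $\ell$ is called $T_j$.
3. Three gates attached to $c_j$, with signs $+,+,-$ and inputs
$$P_j:=c_j-\theta(2c_{j-1}-c_{j+1}),\qquad P_j':=c_j-\theta(2c_{j-1}+c_{j+1})+2\theta A_{j-1},\qquad P_j'':=\theta c_{j+1}-c_j.$$
4. The *main switches* $\langle S_j;Q_j\rangle$, where
$$S_j:=u_j-\tfrac\theta2T_{j-1},\qquad Q_j:=\theta(P_j+2\theta A_{j-1}).$$
Their output vector is called $W_j$. The two gates of each are attached to the corresponding data register, with signs $+,-$.

In each iteration one clock register and its bank are held, the next pair is written from them, and the third pair is reset. The roles then rotate. When the machine halts, an alarm gate prevents the next hold.

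The coefficients of all inputs are bounded uniformly in $\theta$, so $K_1$ can be chosen independent of $\theta$. For an attached gate, $\varepsilon_gp_g-\xi_i$ is $\theta$ times a form with uniformly bounded coefficients. Hence Assumption 3.1 holds for small $\theta$. Put $K:=4K_1$ and $K_2:=7\sqrt n(K+1)$. Fix a rational $\theta$ for which the assumption holds and

$$\theta\le\min\{2^{-10},\ 1/(4K_2)\}.$$

From now on, $O(\cdot)$ constants depend only on the machine and $\theta$. We choose a rational $\kappa$ small, and afterwards a number $\bar v$ small in terms of $\kappa$.

The components of a bank fall into three *blocks*: $\{1,\dots,m\}$, $\{m+1\}$ and $\{m+2\}$. A switch belongs to the block of its component. Its signal involves only data registers and switch outputs of that block.

**Definition 4.1.** A point $z$ *represents* the code $\bar u$ in phase $j$, with scale $t$ and error $\epsilon$, if the following hold with $v:=c_{j-1}$.

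(R1) $0<v\le\bar v$, $\ 0<\mu\le v^2$, $\ v^{4/3}\le t\le\bar v^{1/4}v$, $\ d\le Kv$ and $\|H(z)\|\ge v$.

(R2) $|B_j|\le v^{3/2}$ and $B_{j\pm1}\ge\theta^2v/2$. The following forms have modulus at least $\theta v/2$ and the signs shown.

| index | $P$ | $P'$ | $P''$ | $Q/\theta$ |
|---|---|---|---|---|
| $j-1$ | $+$ | $+$ | $-$ | $+$ |
| $j$ | $-$ | $-$ | $-$ | $-$ |
| $j+1$ | $+$ | $-$ | $+$ | $+$ |

(R3) For each block, let $Y$ be $t$ times the maximum norm of $\bar u$ on the block. On that block, $|u_j-t\bar u|\le\epsilon Y$ and $|S_j|,|W_j|\le v^{1/2}Y$. All data registers and switch outputs of the block have modulus at most $40Y/\theta$.

By (3.3), condition (R1) implies

$$v\le\|H(z)\|\le K_2v. \tag{4.2}$$

**Lemma 4.1.** *Let $\mu_0\le\bar v^2$. Suppose $z$ represents $\bar u$ in phase $j$ with error $\epsilon\le\epsilon_0$, and $\mu^+=\gamma\mu_0\|H(z)\|^2\le\mu/4$. Then $z^+$ satisfies (R1) with $v^+:=c_j^+\in[\theta v/2,2\theta v]$ and some scale $t^+$, and*

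$$\frac\theta{2K_2}\le\frac{\|H(z^+)\|}{\|H(z)\|}\le\frac12. \tag{4.3}$$

(i) *If $\bar u$ is not halting, then $z^+$ represents the next code in phase $j+1$, with error $\epsilon+O(v^{1/2})$.*

(ii) *If $\bar u$ is halting, then at $z^+$ every register has an attached gate with $p>0$ and $D>0$.*

*Proof.* By symmetry let $j=0$. We have $\beta\in[3/4,1)$, and $d^+=O(v)$ by Lemma 3.3(i).

*(a) The gates at $z$.* Call a gate *on* if $p\ge v^{4/3}$ and *off* if $p\le-v^{4/3}$. All data registers and switch outputs are $O(t)$, and $t/v\le\bar v^{1/4}$. So (R2), (R3) and (4.1) give the following.

- The gates attached to the clock follow the table.
- The main switches of bank 0 are off, and those of banks 1 and 2 are on.
- The only guard switches that are on belong to bank 0 and the enabled transition. All the others are off.
- Alarm gate 0 is on if $\bar u$ is halting, and off otherwise.

Let $L$ be the matrix of the enabled transition, with $L=0$ if $\bar u$ is halting.

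Every gate has $D=p+O(v^3)$, and $x^+=\alpha p^++O(v^2)$ by (3.4). Put $\chi=1$ for a gate that is on and $\chi=0$ for one that is off. Then $|\alpha-\chi|\le2\mu^2/R^2=O(v^{4/3})$, and so

$$x^+=\chi p^++O(v^2). \tag{4.4}$$

*(b) The held clock register.* The three gates attached to $c_0$ have $D\le-\theta v/4$. Hence $\alpha=O(\mu^2/v^2)=O(\mu)$, and (3.4) gives $x^+=O(\mu v)$. By (3.6) and (R2),

$$v^+=c_0^+=\beta\theta v+O(\kappa v+v^{3/2}).$$

For small $\kappa$ and $\bar v$, this lies in $[\theta v/2,2\theta v]$.

*(c) The data.* Fix a block. Let $Z$ be the largest modulus of its data registers and switch outputs at $z^+$, and put $\bar Y:=Y+Z$. The counters may be arbitrarily small, so we need errors proportional to $\bar Y$. We get them by subtracting the equations of twin indices.

The two ports of a data register differ by $O(Y)$ at $z$ and by $O(Z)$ at $z^+$. So (3.5) gives, on the block,

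$$2\kappa W_i^++\mu(u_i^+-\beta u_i)=O(\mu^2\bar Y),\qquad i=0,1,2. \tag{4.5}$$

Since $\mu\le v^2\le\kappa v$, it follows that $W_i^+=O(v\bar Y)$.

Now take any switch $\langle s;\zeta\rangle$ of the block, with output $W$ and gates labeled 1 and 2. By (3.4),

$$\begin{aligned}W^+={}&\frac{\alpha_1+\alpha_2}2s^++\frac{\alpha_1-\alpha_2}2\zeta^++\mu\mu^+\Big(\frac1{R_1}-\frac1{R_2}\Big)\\&-\tau\mu\big(W^+-s^+-\beta(W-s)\big)-\frac\mu2(\alpha_1J_1-\alpha_2J_2).\end{aligned} \tag{4.6}$$

Here $\zeta^+,J_1,J_2=O(v)$ and $J_1-J_2=O(\bar Y)$. Also $D_1-D_2=O(Y)$, and $R\ge v^{4/3}/2$ for all $D$ between $D_1$ and $D_2$. By Lemma 2.1, $\alpha_1-\alpha_2=O(\mu^2Y/v^4)=O(Y)$. The third term in (4.6) is $O(\mu^2Y/v^{8/3})$. Therefore

$$W^+=\chi s^++O(v\bar Y).$$

Applying this to the switches listed in (a) gives $T_0^+=Lu_0^++O(v\bar Y)$. It also shows that $T_1^+$, $T_2^+$, $S_1^+$ and $S_2^+$ are $O(v\bar Y)$. Consequently

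$$u_1^+=\tfrac\theta2Lu_0^++O(v\bar Y),\qquad u_2^+=O(v\bar Y),\qquad S_0^+=u_0^++O(v\bar Y). \tag{4.7}$$

The main switches of bank 0 need a finer estimate. For them, (R3) gives $D_1,D_2=Q_0+O(v^{3/2})$ and $D_1-D_2=O(v^{1/2}Y)$, while $|Q_0|\ge\theta^2v/2$. Let $\bar\alpha$ be the value of $\alpha$ at $D=Q_0$. This number is the same for every component, and $\bar\alpha=O(\mu)$. We have

$$\alpha_1,\alpha_2=\bar\alpha+O(\mu v^{1/2}),\qquad \alpha_1-\alpha_2=O(\mu v^{-1/2}Y),\qquad \mu\mu^+\Big(\frac1{R_1}-\frac1{R_2}\Big)=O(\mu v^{1/2}Y).$$

The quantities $W$, $s$ and $W^+$ are $O(v^{1/2}\bar Y)$. So (4.6) becomes

$$W_0^+=(\bar\alpha+\tau\mu)S_0^++O(\mu v^{1/2}\bar Y).$$

Together with (4.5) and (4.7), this gives

$$u_0^+=\lambda u_0+O(v^{1/2}\bar Y),\qquad \lambda:=\frac\beta{1+2\kappa(\tau+\bar\alpha/\mu)}. \tag{4.8}$$

For small $\kappa$ we have $\lambda\in[1/2,1]$, and $\lambda$ does not depend on the block.

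These estimates show that $Z\le4Y+O(v^{1/2}\bar Y)$, so $Z\le5Y$. Put $t^+:=\lambda\theta t/2\in[\theta t/4,\theta t/2]$. Then on each block

$$u_1^+=(t^+/t)Lu_0+O(v^{1/2}Y).$$

Suppose $\bar u$ is not halting, so that the next code is $L\bar u$. On each block, $|L\bar u|$ equals $|\bar u|$ times the operator norm of $L$. Thus $Y^+\ge\theta Y/8$ and

$$|u_1^+-t^+L\bar u|\le(\epsilon+O(v^{1/2}))Y^+.$$

Also $Z\le40Y^+/\theta$, and $S_1^+,W_1^+=O(vY^+)$. Hence (R3) holds at $z^+$ in phase 1.

*(d) The other clock registers.* By (3.6), $f_i^+/\kappa=O(v^3/\kappa)=O(v^2)$. With (4.4), this gives

$$(P_1-P_1'')^+=O(v^2),\qquad (P_2+P_2')^+=O(v^2).$$

Since $P_1-P_1''=2B_1$, we get $B_1^+=O(v^2)$, and hence $A_1^+=O(t)$. Since $P_2+P_2'=2c_2-4\theta c_1+2\theta A_1$, we conclude that

$$c_0^+=v^+,\qquad c_1^+=\theta v^++O(v^2),\qquad c_2^+=2\theta^2v^++O(t). \tag{4.9}$$

So $B_0^+=(1-2\theta^3)v^++O(t)$ and $B_2^+=\theta^2v^++O(t)$. It follows that $|A_2^+|\le\theta^2v^++O(t)$ and $A_0^+=\chi_0B_0^++O(t)$. Here $\chi_0=1$ if $\bar u$ is halting and $\chi_0=0$ otherwise. Substitution gives the following values at $z^+$, in units of $v^+$ and with errors of at most $3\theta^2$.

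| index | $P$ | $P'$ | $P''$ | $Q/\theta$ |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $-1$ | $1$ |
| $1$ | $-\theta$ | $(2\chi_0-1)\theta$ | $-\theta$ | $(2\chi_0-1)\theta$ |
| $2$ | $\theta$ | $-\theta$ | $\theta$ | $\theta$ |

If $\chi_0=0$, this is (R2) in phase 1. If $\chi_0=1$, then $P_0$, $P_1'$, $P_2$ and all $Q_i$ are at least $\theta^2v^+/2$, while all signals are $O(t)$. This proves (ii).

*(e) The residual.* We have $|\xi^+|=v^+$. By (3.1) and (3.5), $d^+\le2K_1v^++O(v^2)\le Kv^+$. Next,

$$\mu^+\le\mu_0K_2^2v^2\le(v^+)^2.$$

The gate with input $P_0$ was off. So it has $x^+=O(v^2)$ and $y^+\le-0.9v^+$, and (2.2) gives $\|H(z^+)\|\ge v^+$.

Finally $t^+/v^+\le t/v$, and $(v^+)^{4/3}\le t^+$ because $(2\theta)^{4/3}\le\theta/4$. Thus (R1) holds at $z^+$. Now (4.3) follows from (4.2) and $\theta\le1/(4K_2)$. $\square$

We can now prove the main result.

**Theorem 4.2.** *For every two-counter machine there are a rational $P_0$-LCP with a unique solution $w^*$, rational vectors $\bar x,\tilde x$, and constants $\bar\mu,c>0$ with the following property. Let*

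$$\tau\in[0,1],\qquad \delta,\eta,\eta_1,\gamma\in(0,1),\qquad 0<\sigma\le1/2,\qquad 0<\mu_0\le\bar\mu.$$

*Let $N\ge0$ be an integer, and let $x^0$ be equal or sufficiently close to $\bar x+2^{-N}\tilde x$.*

(i) *If the machine does not halt on $N$, then Algorithms 2.1 and 2.2 generate the same infinite sequence, and $w^k\to w^*$. For all $k$,*
$$c\le\|H(z^{k+1})\|/\|H(z^k)\|\le1/2,\qquad |w^k-w^*|\ge c^{k+1}.$$

(ii) *If the machine halts on $N$ after $k^*$ steps, then Algorithm 2.1 stops in Step 2 of iteration $k^*+1$ and returns $w^*$. The iterates of Algorithm 2.2 converge to $(0,w^*)$ Q-superlinearly and R-quadratically.*

*Proof.* Use the LCP (3.2) of the network above. By Lemma 3.1, it is a $P_0$-LCP with a unique solution. Choose a rational $\omega>0$ with $v_0:=\omega^4<\bar v$, and put $t_0:=\omega^5$ and $\bar\mu:=v_0^2/2$.

Define the starting point by

$$c_2=v_0,\quad c_0=\theta v_0,\quad c_1=2\theta^2v_0,\qquad u_0=t_0(e_1,2^{-N},1),\quad u_1=u_2=0,$$

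with port values $1\pm\xi_i$. Set all gate outputs to zero, with one exception. For one transition, give the guard switches of bank 2 the gate outputs $\pm2u_0/\theta$, so that $S_0=0$. This point has the form $\bar x+2^{-N}\tilde x$.

It represents the initial code in phase 0, with scale $t_0$ and error $\epsilon_0/2$. Indeed, (R3) is immediate. Condition (R2) is the calculation following (4.9), with indices shifted and all $A_j=0$. The bound on $d$ follows from (3.1), and the gate with input $P_2$ gives $\|H(z^0)\|>v_0$. All the inequalities are strict, so they hold for nearby $x^0$ as well.

By (4.2), $\|H(z^0)\|\le1/2$. So Step 0 is satisfied and $\mu^+\le\mu_0/4$.

Suppose $z^k$ represents the $k$th code in phase $j$. The three gates attached to $c_j$ have negative inputs. By Lemma 3.2(i), $V_k$ is singular, and both algorithms execute Step 3. By (4.3) the full step is accepted, and the next target satisfies $\gamma\mu_0\|H(z^{k+1})\|^2\le\mu_{k+1}/4$.

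The values $v_k$ of $v$ decrease geometrically, so the accumulated error is

$$\epsilon_0/2+O\Big(\sum_kv_k^{1/2}\Big)=\epsilon_0/2+O(\bar v^{1/2})\le\epsilon_0.$$

Thus Lemma 4.1 applies at every iterate up to and including a halting one, if there is one. Since $v_k\le|w^k-w^*|\le Kv_k$, part (i) follows.

In case (ii), put $k:=k^*+1$. Lemmas 4.1(ii) and 3.2(ii) show that Algorithm 2.1 stops at $z^k$ and returns $w^*$.

For Algorithm 2.2, put $\nu:=\gamma\mu_0$ and consider the full step from $z^k$. By (4.3), $\mu^+\le\mu_k=O(\mu^+)$. So Lemma 3.3(ii) gives $r^+=O(\mu^+)$, where $\mu^+=\nu\|H(z^k)\|^2=O(\nu\bar v^2)$. For small $\bar v$, it follows that $\|H(z^+)\|\le\|H(z^k)\|/2$ and

$$\Omega(z^+)=O(C_*\bar v^2)\le1/2.$$

So this step is accepted, and Lemma 3.4 applies to $z^{k+1}$ and inductively to all later iterates. Hence

$$r_{k+l+2}/r_{k+l+1}\le2^{-2^l},\qquad l\ge0,$$

which proves (ii). $\square$

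**Corollary 4.3.** *There are a rational $P_0$-LCP with a unique solution and a number $\bar\mu>0$ such that, for each fixed choice of parameters as in Theorem 4.2:*

(i) *it is undecidable whether Algorithm 2.1 stops from a given admissible rational $x^0$;*

(ii) *no computable function of $x^0$ bounds the number of iterations of the runs that stop;*

(iii) *it is undecidable whether Algorithm 2.2 converges superlinearly from such an $x^0$, in either the Q-sense or the R-sense.*

*Proof.* Apply Theorem 4.2 to a machine with an undecidable halting set. A bound as in (ii) would be a computable bound for $k^*$. $\square$

**Remark 4.1.** (i) Deleting the banks, switches and alarm gates leaves a problem with $n=15$. The same proof, without part (c), shows that on it both algorithms converge only linearly, and never stop, from an open set of starting points when $\mu_0$ is small and $\sigma\le1/2$.

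(ii) Our bound $\bar\mu$ is very small. The theorem does not cover the value $\mu_0=0.75$ used in the experiments of [13], nor stopping tests with a positive tolerance. We also make no claim about monotone problems.

## 5. A Stopping Rule without Nonsingularity

Corollary 4.3(i) is a property of Step 2, which trusts the signs of $x_i-y_i$. It is not an obstacle to finding exact solutions from the same iterates. The rule below is an elementary combination of known ideas: projection onto a guessed face [21], thresholds given by powers of the residual [7], and separation of coordinates at a large gap [20].

Let $y=Mx+q$ and $\varrho:=|\min\{x,y\}|<1$. If $\varrho=0$, return $w$. Otherwise put

$$t_j:=\varrho^{1-j/(n+1)},\qquad j=0,\dots,n+1.$$

At most $n$ of the $2n$ coordinates of $w$ exceed $t_0=\varrho$. So some interval $(t_j,t_{j+1}]$ contains none of them. Let $I$ index the coordinates that are at most $t_j$, and put

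$$\mathcal A_I:=\{w':\ y'=Mx'+q,\ w'_I=0\}.$$

If $\mathcal A_I$ is nonempty, return the orthogonal projection of $w$ onto it.

**Lemma 5.1.** *For any $M$ and $q$, the rule returns a solution of (1.1) whenever $\varrho$ is sufficiently small.*

*Proof.* Every coordinate is at least $-\varrho$, so $|w_I|\le t_j\le\varrho^{1/(n+1)}$. If $\mathcal A_I$ is empty, then $|w_I|$ is bounded away from zero on the affine space $y=Mx+q$. There are finitely many sets $I$, so $\mathcal A_I$ is nonempty for small $\varrho$.

The projection then moves $w$ by at most $Ct_j$, where $C$ depends only on $M$. This is less than $t_{j+1}$ once $C\varrho^{1/(n+1)}<1$. So the coordinates outside $I$ stay positive. Finally, $I$ contains a member of each pair $(x_i,y_i)$, which gives complementarity. $\square$

**Theorem 5.2.** *Let $\tau=1$, let $M$ be a $P_0$-matrix, and let the solution set of (1.1) be nonempty and bounded. In Algorithm 2.1, apply the rule at each iterate with $\varrho<1$, and stop if it returns a solution. Then, for all admissible parameters and starting points, the algorithm stops at an exact solution after finitely many iterations.*

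*Proof.* Otherwise the iterates are those of Algorithm 2.1, and $F(w^k)\ne0$ for all $k$. By [13, Theorem 3.4(ii)], under our hypotheses such a sequence is bounded and its accumulation points solve (1.1). So $\varrho\to0$ along a subsequence, contradicting Lemma 5.1. $\square$

Thus one extra least-squares problem per iteration removes the nonsingularity hypothesis from [13, Theorem 3.6]. For the classical theory of the matrix class $P_0$ used above, see [6]; for the nonsmooth Newton step in the wider setting of variational inequalities, see [10].
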